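# Faster Algorithms for Evacuation Plans That Are Optimal at Every Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a building has to be cleared, it is rarely known how much time is left. A good plan should therefore have as many people as possible outside at every moment. The SSEP algorithm of Mishra, Mazumdar and Pal handles one source and one exit, and guarantees only that it finishes no later than the CCRP heuristic.

We allow $k$ sources and any number of exits, with $m$ edges and $p$ evacuees. Time is discrete, capacities and travel times are positive integers, exits have no quotas, and node capacities count only persons who have left their rooms. We give a randomized algorithm that routes whole persons and is optimal at all time steps simultaneously. It runs in $\tilde O(m\min\{p,\,k^2+\sqrt{kp}\})$ time, where $\tilde O$ hides polylogarithmic factors in $m$, $p$ and the largest travel time. We show that the timetable of such a plan can have $\Omega(m\sqrt{kp})$ entries. For very large $p$ we give two polynomial time variants. One reports exact routes on demand. The other has optimal evacuation time and is within a factor $1-\varepsilon$ of optimal at every time step.

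## 1 Introduction

An evacuation plan tells every occupant of a building when to leave and which way to go. Corridors admit only a limited number of people per time step, so the routes have to be chosen together. The usual measure of a plan is the time at which the last person gets out.

Mishra, Mazumdar and Pal [19] studied the case of one source and one exit. Their main theorem states that their algorithm SSEP finishes no later than the Capacity Constrained Route Planner (CCRP) [17]. They left the case of several sources and exits open.

We treat that case with a stronger guarantee. For every $j$, the $j$-th person to get out does so no later than in *any* other plan, including that of CCRP. We call such a plan *earliest*. Our model has discrete time, positive integer data and exits without quotas, and its node capacities apply to travellers only. With $k$ sources, $n$ nodes, $m$ edges and $p$ persons, we prove the following.

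- An earliest plan can be computed in $\tilde O(m(k^2+\sqrt{kp}))$ time (Theorem 1). A simple second method takes $\tilde O(mp)$ time (Theorem 2).
- The timetable of every earliest plan can have $\Omega(m\sqrt{kp})$ entries (Theorem 3). So an algorithm that prints the timetable cannot avoid this term.
- After $\tilde O(mk^2)$ preprocessing, the route of any person in one fixed earliest plan can be reported in $\tilde O(mn)$ expected time (Theorem 4).
- In $\tilde O(m(k^2+\sqrt{k/\varepsilon}))$ time, we can compute a compactly stored plan with optimal evacuation time that is within a factor $1-\varepsilon$ of optimal at every time step (Theorem 5).

The algorithms are randomized. Unlike SSEP, they are not strongly polynomial.

## 2 Related Work

Lu et al. [17] introduced CCRP, which reserves one route at a time and takes $O(p(m+n\log n))$ time. SSEP [19] takes $O(\min(m+n,p)(m+n\log n))$ time. Both are heuristics.

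The evacuation time alone can be minimized in polynomial time. For one source this rests on the work of Ford and Fulkerson [8], and Saho and Shigeno [20] give an $O(nm^2\log^2 n)$ algorithm. For $k$ terminals, Hoppe and Tardos [14] find an integral optimum with $\tilde O(k)$ submodular minimizations, which amounts to $\tilde O(k^3)$ minimum cost flows. Anapolska et al. [1] improved the strongly polynomial version. These plans need not be good at earlier times.

Earliest plans are known in the literature as integral earliest arrival flows or transshipments. For one source, Wilkinson [24] and Minieka [18] compute them by successive shortest paths. With a fast flow algorithm, their method already gives our exact bound for $k=1$, so the new part of Theorem 1 is $k\ge2$. The arrival curve can have exponentially many breakpoints [25], and the optimal average exit time is NP-hard to compute [4]. For one source, Hoppe [12] computes the flow at a single given time in polynomial time.

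For several sources, a minimum cost flow in the time-expanded graph takes $\tilde O(mT)$ time, where $T$ is the evacuation time. This is preferable when $T$ is small, but one narrow door makes $T=\Omega(p)$. Baumann and Skutella [2] avoid time expansion. They compute the arrival curve, add a sink for each of its $B$ breakpoints, and call the algorithm of [14]. The bound for that call is $\tilde O((k+B)^3)$ minimum cost flows, and $B$ can be $\sqrt{kp}$. Schlöter and Skutella [21] need only polynomial space, but their solutions are fractional. We know of no earlier bound for whole persons that is sublinear in $p$.

Hoppe and Tardos [13] approximate earliest arrival flows from one source in $\tilde O(m^2/\varepsilon)$ time. Theorem 5 gives $\tilde O(m/\sqrt\varepsilon)$ in that case. The schemes of [7, 11] for several sources use condensed time-expanded graphs.

We borrow several ideas. Building a flow from a chain of tight cuts, and the time stamps of Lemma 8, come from [13, 14]. Our initial chain is a discrete version of the nested source sets of [2], obtained by the monotonicity argument of Topkis [22]. Using weights to exclude short cycles follows Fenner, Gurjar and Thierauf [6]. The merging of search trees is due to Farach and Thorup [5].

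## 3 Problem Definition and Model

A building is a connected directed multigraph $G=(V,E)$. Each edge has a capacity $c(e)$ and a travel time $d(e)\le\tau$, and each node has a capacity $c(v)$. All of these are positive integers. Each of the $k$ sources $s\in S$ holds $p_s\ge1$ persons and can reach an exit. We write $p(A)=\sum_{s\in A}p_s$ and $p=p(S)$. The total number of persons using an exit is not restricted.

A *plan* gives each person a walk to an exit and an integer time $\ge0$ for entering each of its edges. Waiting is allowed. In one time step, at most $c(e)$ persons enter $e$ and at most $c(v)$ persons arrive at $v$. Persons who have not yet left their own room are not counted.

In our plans nobody waits after starting. They therefore remain feasible, and optimal, if waiting travellers also count against $c(v)$. The *timetable* of a plan lists, for each edge, the times at which its entry rate changes and the new rates.

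We first normalize the graph.

- Split each node $v$ into an edge $v^-v^+$ of capacity $c(v)$.
- Move the occupants of a source $v$ to a new node with a single edge to $v^+$. These new nodes form $S$.
- Join $v^+$, for every exit $v$, to a new node, and join that node to a new sink $t$ by an edge $e^*$.

All new edges have travel time $0$, and those of the last two items have capacity $p$. We lower larger capacities to $p$, and delete loops and nodes that cannot reach $t$. This increases $n$ and $m$ by at most a constant factor, and every cycle still has positive travel time.

The *terminals* are $K=S\cup\{t\}$. Their demands are $b_s=-p_s$ and $b_t=p$. Put $H=n\tau+p$. Everybody can be out before time $H$: send person $j\in\{0,\dots,p-1\}$ along a shortest path, timed to arrive at $n\tau+j$.

Time counts arithmetic operations, and $\tilde O$ hides powers of $\log(mp\tau)$. We use three known results.

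**Fact 1** (Wice [23, Theorem 2.1]). An integral minimum cost flow in a graph of size $M$, with integer data of magnitude at most $C$, can be found in $M\log^{O(1)}(MC)$ expected time.

**Fact 2** (Jiang et al. [15, Theorem C.1]). Let $W$ be convex on $\mathbb R^r$ with a minimizer in a cube $\Omega=[0,C]^r$, and let $0<\alpha<1$. With $O(r\log(r/\alpha))$ subgradients and $O(r^3\log(r/\alpha))$ further time, one finds with high probability a point $y$ with $W(y)-\min_\Omega W\le\alpha(\max_\Omega W-\min_\Omega W)$.

**Fact 3** (Lee et al. [16]). An integer-valued submodular function on $r$ elements, with values of magnitude at most $C$, can be minimized with $O(r^2\log(rC))$ evaluations and $r^3\log^{O(1)}(rC)$ further time.

These are our only uses of randomness. By repeating calls, all our guarantees hold with probability at least $1-1/n$. The algorithm of Chen et al. [3] can replace Fact 1, at the cost of a factor $m^{o(1)}$, or $(mp)^{o(1)}$ in Theorem 2.

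## 4 The Multiple Source Multiple Sink Problem

The time-expanded graph has nodes $(v,\theta)$ for $v\in V$ and $\theta\in\mathbb Z$. For each edge $e=vw$, it has arcs from $(v,\theta)$ to $(w,\theta+d(e))$ of capacity $c(e)$. It is acyclic. We write $\mathbf 1_X$ for the indicator vector of $X$, and $\mathbf 1$ for the all-ones vector.

**Definition 1.** A *cut* is a vector $\pi\in\{0,\dots,H\}^V$. Put $U_\pi=\{(v,\theta):\theta\ge\pi_v\}$, and $\sigma_e(\pi)=\pi_w-\pi_v-d(e)$ for $e=vw$. The arcs leaving $U_\pi$ have total capacity
$$\Phi(\pi)=\sum_e c(e)\max(0,\sigma_e(\pi)).$$
For $z\in\{0,\dots,H\}^K$, let $\Psi(z)$ be the minimum of $\Phi$ over the cuts that agree with $z$ on $K$.

A copy of $e$ can leave $U_\pi$ only if $\sigma_e(\pi)>0$, and can enter it only if $\sigma_e(\pi)<0$. Also $\Psi(0)=\Psi(H\mathbf 1)=0$ and $0\le\Psi\le mpH$.

A *static flow* is a vector $0\le x\le c$ on $E$ whose net inflow $\mathrm{in}_x(v)$ is zero for all $v\notin K$.

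**Lemma 1.**

1. *We have $\Psi(z)=\max_x\big(\sum_{i\in K}z_i\,\mathrm{in}_x(i)-\sum_e d(e)x_e\big)$, over static flows $x$. A cut $\pi$ extending $z$ and a static flow $x$ are both optimal if and only if*
$$x_e=c(e)\text{ when }\sigma_e(\pi)>0,\qquad x_e=0\text{ when }\sigma_e(\pi)<0.\tag{1}$$
*In particular, $\Psi$ is convex in each coordinate, nondecreasing in $z_t$, and nonincreasing in each $z_s$.*
2. *$\Psi$ is submodular, and each $z$ has a least optimal cut $\pi[z]$. If $z\le z'$, then $\pi[z]\le\pi[z']$. If also $z'\le z+\mathbf 1$, then $\pi[z']\le\pi[z]+\mathbf 1$.*
3. *$\Psi(z)$, $\pi[z]$ and an integral optimal $x$ can be computed in $\tilde O(m)$ time.*

*Proof.* Part 1 is minimum cost flow duality. The dual has an integral optimum, and clipping it to $[0,H]$ does not increase $\Phi$, since $d\ge0$. Monotonicity holds because $\mathrm{in}_x(t)\ge0\ge\mathrm{in}_x(s)$.

Each term of $\Phi$ is a convex function of a difference of two coordinates. Hence
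$$\Phi(\pi\wedge\pi')+\Phi(\pi\vee\pi')\le\Phi(\pi)+\Phi(\pi'),$$
where $\wedge,\vee$ denote the coordinatewise minimum and maximum. This gives the submodularity of $\Psi$ and the existence of $\pi[z]$.

Let $z\le z'$, $\pi=\pi[z]$ and $\pi'=\pi[z']$. The cuts $\pi\wedge\pi'$ and $\pi\vee\pi'$ extend $z$ and $z'$. So both are optimal, and $\pi\le\pi'$. If $z'\le z+\mathbf 1$, then $\pi\vee(\pi'-\mathbf 1)$ and $(\pi+\mathbf 1)\wedge\pi'$ are also cuts extending $z$ and $z'$. Adding $\mathbf 1$ does not change $\Phi$, so again both are optimal. Thus $\pi'\le\pi+\mathbf 1$.

One minimum cost flow gives $x$. Given $x$, the optimal cuts are the solutions of a system of difference constraints, by (1). The least solution is found by a shortest path computation, which is a special case of Fact 1. ∎

**Definition 2.** A *chain* is a sequence $0=z^0\le z^1\le\dots\le z^N=H\mathbf 1$ of distinct integer vectors on $K$. A *step* is a pair of consecutive vectors. It is *straight* if only one coordinate increases, and *mixed* otherwise. It is a *unit* step if no coordinate increases by more than $1$.

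The *width* of a chain is the largest increase of a coordinate in a mixed step. Its *load* is the number of increasing coordinates, summed over the mixed steps.

**Definition 3.** For a step $(z,z')$ and $X\subseteq K$, let $z^X$ agree with $z'$ on $X$ and with $z$ elsewhere. Put
$$B(z,z')=\{a\in\mathbb R^K: a(X)\le\Psi(z^X)-\Psi(z)\text{ for all }X,\text{ with equality for }X=K\}.$$
A chain is *admissible* if $b=\sum_j a^j$ for some vectors $a^j\in B(z^{j-1},z^j)$.

If $z_i=z'_i$, the constraints for $\{i\}$, $K\setminus\{i\}$ and $K$ force $a_i=0$. So for a straight step in coordinate $i$, the set $B(z,z')$ consists of the single vector $(\Psi(z')-\Psi(z))\mathbf 1_{\{i\}}$. Subdividing straight steps therefore preserves admissibility. We write $b'$ for $b$ minus the vectors of all straight steps.

### 4.1 Limitation of the SSEP Algorithm

SSEP can be far from optimal even with one source. Take a path $s,u_1,v_1,\dots,u_r,v_r,t$ with unit travel times. Add edges $su_i$ for $i>1$ and $v_it$ for $i<r$, with travel time $2r+2$. Let all edges have capacity $1$ and all nodes capacity $p$.

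SSEP picks the first path and deletes its edges, which separates $s$ from $t$. It finishes at time $2r+p$. The $r$ disjoint paths $s,u_i,v_i,t$ finish by time $4r+4+\lceil p/r\rceil$. For large $p$, the ratio approaches $r=(n-2)/2$.

### 4.2 Building a Plan When We Are Given a Chain

Given a chain, put $\pi^j=\pi[z^j]$. The *slab* of step $j$ is
$$\{(v,\theta):\pi^{j-1}_v\le\theta<\pi^j_v\}.$$
Note that $\pi^0=0$. Let slab $0$ consist of the nodes with negative times, and let slab $N+1$ be $U_{\pi^N}$. By Lemma 1, the slabs partition the time-expanded graph.

We saturate every arc that goes to a slab of smaller index. We put no flow on arcs that go to a slab of larger index, or that lie inside slab $0$ or slab $N+1$. Since $\Phi(\pi^0)=\Phi(\pi^N)=0$, no flow touches these two slabs.

To *fill* any other slab means to put flow on its internal arcs, within the capacities, so that flow is conserved at its non-terminal nodes. This task depends only on the two cuts that bound the slab.

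**Lemma 2.** *If a static flow $x$ is optimal at both ends of a step, then putting $x_e$ on every internal copy of $e$ fills its slab. Every copy of $e$ that touches the slab then carries $x_e$.*

*Proof.* An arc with exactly one end in the slab crosses one of the two cuts. By (1), it already carries $x_e$. Conservation is inherited from $x$. ∎

**Lemma 3.** *Let $(z,z')$ be a unit step and $a\in B(z,z')$. Its slab has a filling with net inflow $a_i$ at the copy of each terminal $i$ in it. If $a$ is integral, an integral filling can be found in $\tilde O(m)$ time.*

*Proof.* Put $\pi=\pi[z]$. By Lemma 1, $\pi[z']=\pi+\mathbf 1_Y$ for some $Y\subseteq V$, and we identify the slab with $Y$. Let $r_v$ be the net inflow at $v\in Y$ on the arcs already fixed.

For $X\subseteq Y$, let $\gamma(X)$ be the capacity of the internal arcs entering $X$. Removing $X$ from $U_\pi$ shows that
$$r(X)+\gamma(X)=\Phi(\pi+\mathbf 1_X)-\Phi(\pi)\ge\Psi(z^{X\cap K})-\Psi(z)\ge a(X\cap K),$$
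with equality for $X=Y$.

Gale's theorem [10] says that net inflows summing to zero can be realized if no set demands more than the capacity entering it. Apply it to $a-r$, with $a$ extended by zeros. The slab has at most $m$ internal arcs, so Fact 1 gives the last claim. ∎

**Lemma 4.** *Take an admissible chain of width at most $1$ and load $O(k)$. Its mixed slabs can be filled in $\tilde O(km)$ time so that, with any integral fillings of the straight slabs, we get a plan in which nobody waits after starting. In this plan, for every $j$,*
$$\text{the nodes }(i,\theta)\text{ with }i\in K,\ \theta<z^j_i\text{ have total net inflow }\Psi(z^j).\tag{2}$$

*Proof.* Take all mixed slabs together and identify the copies of each terminal. Ask for conservation at the non-terminals and total net inflow $b'_i$ at terminal $i$. Admissibility and Lemma 3 give a fractional solution. The data are integral, so one flow computation of size $O(km)$ gives an integral solution.

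Now fill the straight slabs. All arcs leaving $U_{\pi^j}$ are saturated, and all arcs entering it are empty. Together with conservation, this gives (2). By (2), a straight step $j$ contributes $\Psi(z^j)-\Psi(z^{j-1})$ to its terminal. So each terminal $i$ has total net inflow $b_i$.

At each non-terminal node, match the arriving and departing units of flow in a fixed order. This splits the flow into $p$ walks to $t$ without waiting, of which $p_s$ start at $s$. ∎

### 4.3 An Important Observation

We can halve the width of a chain while keeping its load $O(k)$. To do so, we cut the increases in the mixed steps into pieces and sort the pieces by prices. Only pieces with equal prices remain mixed. The following offsets make such ties rare.

**Lemma 5.** *Let $Q=\{1,\dots,|Q|\}$ with $|Q|\le12|K|$, and let each $q\in Q$ have a terminal $i(q)$. We can compute distinct integers $\omega_q\in[0,R]$, where $\log R=O(\log^3|K|)$, with the following property. For every $y\in\mathbb R^K$, any family of disjoint pairs $\{q,q'\}$ with $y_{i(q)}+\omega_q=y_{i(q')}+\omega_{q'}$ has fewer than $2|K|$ members.*

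*Proof.* Put $h=2\lceil\log_2|K|\rceil$, $D=h|Q|^h+1$, $R=D^h$ and
$$\omega_q=\sum_{r=1}^h q^rD^{r-1}.$$
Adding at most $h$ offsets causes no carries in base $D$. So two sets of the same size $\ell\le h$ with equal offset sums have the same first $\ell$ power sums. By Newton's identities, the sets are equal.

View each pair as an edge $i(q)i(q')$ of a multigraph on $K$. There are no loops, as the offsets are distinct. Suppose there are at least $2|K|$ edges. Repeatedly deleting nodes of degree at most $2$ leaves a nonempty subgraph of minimum degree at least $3$.

From any node of this subgraph start more than $|K|$ non-backtracking walks of length $h/2$. Two of them end at the same node, so there is a cycle of length $\ell\le h$. Summing the equations around the cycle cancels $y$. This leaves two disjoint sets of size $\ell$ with equal offset sums, a contradiction. ∎

**Lemma 6.** *Take an admissible chain of width $\Delta\ge2$ and load at most $6|K|$. In $\tilde O(k^2m)$ time, we can insert $O(k)$ vectors into its mixed steps so that it stays admissible, has load at most $6|K|$, and has width at most $\lceil\Delta/2\rceil$.*

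*Proof.* **Pieces.** In each mixed step $j$, cut the increase of each coordinate into two integer pieces, as equal as possible. An increase of $1$ stays a single piece. Let $Q_j$ be the set of pieces of step $j$. There are at most $12|K|$ pieces in all. Give them the offsets of Lemma 5.

Call $X\subseteq Q_j$ *closed* if, whenever it contains a piece, it contains any piece of $Q_j$ with the same terminal and a larger offset. Let $z_j(X)$ be $z^{j-1}$ plus the pieces in $X$, and put
$$g_j(X)=\Psi(z_j(X))-\Psi(z^{j-1}).$$
On closed sets, $z_j$ maps $\cap,\cup$ to $\wedge,\vee$, so $g_j$ is submodular. Let $Q_j(A)$ be the pieces of $Q_j$ with terminal in $A\subseteq K$. Admissibility gives
$$b'(A)\le\sum_j g_j(Q_j(A)),\quad\text{with equality for }A=K.\tag{3}$$

Each ordering of $Q_j$ with closed prefixes has a *marginal vector* $\xi$, whose entries are the successive increments of $g_j$. By submodularity, $\xi(X)\le g_j(X)$ for every closed $X$, with equality for the prefixes [9].

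**Prices.** For $y\in\mathbb R^K$, give piece $q$ the price $\kappa_q=y_{i(q)}+\omega_q$. Let $\lambda_1>\dots>\lambda_r$ be the distinct prices in $Q_j$. The *level sets* $X_l=\{q\in Q_j:\kappa_q\ge\lambda_l\}$ are closed, and
$$\langle\kappa,\xi\rangle=\sum_{l<r}(\lambda_l-\lambda_{l+1})\,\xi(X_l)+\lambda_r\,g_j(Q_j).$$
So a marginal vector maximizes $\langle\kappa,\xi\rangle$ exactly when $\xi(X_l)=g_j(X_l)$ for all $l$. Any ordering by decreasing price gives such a vector. Define
$$W(y)=\sum_j\max_\xi\langle\kappa,\xi\rangle-\langle b',y\rangle,$$
where the $j$-th maximum is over the marginal vectors of $Q_j$. This maximum is the Lovász extension of $g_j$. The function $W$ is convex. Its value and a subgradient cost $O(k)$ evaluations of $\Psi$.

**Minimizing $W$.** By (3), adding a multiple of $\mathbf 1$ to $y$ does not change $W$. Suppose the entries of $y$ on a set $A$ exceed all others by more than $R$. Lower them together until the gap is $R$. In each $Q_j$, one ordering with prefix $Q_j(A)$ stays sorted throughout, so $W$ does not increase, by (3). Hence $W$ has a global minimizer in $[0,kR]^K$.

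The range of $W$ on this cube has logarithm $\tilde O(1)$. Fact 2 therefore finds a point $y$ with $W(y)\le\min W+\frac12$ in time $\tilde O(k^2m+k^3)=\tilde O(k^2m)$.

The offsets are integers. So an ordering that sorts the prices of any $y$ also sorts those of $\lfloor y+\lambda\mathbf 1\rfloor$, and
$$W(y)=\int_0^1W(\lfloor y+\lambda\mathbf 1\rfloor)\,d\lambda.$$
Since $W$ is integral at integer points, $\min W$ is an integer. The best of the at most $|K|+1$ roundings of our point is thus an exact minimizer. From now on, $y$ denotes this minimizer.

**The new chain.** In each mixed step $j$, insert the vectors $z_j(X_l)$ for $l<r$. Put $X_0=\emptyset$. Each new step corresponds to a class $X_l\setminus X_{l-1}$ of pieces with equal prices. A class has at most one piece per terminal, because the offsets are distinct. So the width is at most $\lceil\Delta/2\rceil$.

A class of size $\ell\ge2$ contains at least $\ell/3$ disjoint pairs. By Lemma 5, the load is less than $6|K|$.

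It remains to prove admissibility. Since $0$ is a subgradient of $W$ at $y$, there are convex combinations $\bar\xi^j$ of maximizing marginal vectors with
$$\sum_j\bar\xi^j(Q_j(\{i\}))=b'_i\qquad\text{for all }i\in K.$$
Each $\bar\xi^j$ is at most $g_j$ on closed sets and equals $g_j$ on level sets. For $Y\subseteq X_l\setminus X_{l-1}$, the set $X_{l-1}\cup Y$ is closed. Hence
$$\bar\xi^j(Y)\le g_j(X_{l-1}\cup Y)-g_j(X_{l-1}),$$
with equality when $Y$ is the whole class. So the restriction of $\bar\xi^j$ to a class, read as a vector on $K$, lies in the set $B$ of the corresponding new step. These vectors sum to $b'$, as required. ∎

### 4.4 Our Algorithm

We now choose the initial chain. For $A\subseteq S$ and $0\le\theta\le H$, let $\zeta(A,\theta)$ be the vector equal to $H$ on $A$, to $0$ on $S\setminus A$, and to $\theta$ at $t$. Put
$$F_\theta(A)=\Psi(\zeta(A,\theta))+p(A),\qquad \mu(\theta)=\min_{A\subseteq S}F_\theta(A).$$
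By Lemma 1, each $F_\theta$ is submodular and $\mu$ is nondecreasing.

**Lemma 7.**

1. *No plan has more than $\mu(\theta)$ persons out before time $\theta$. The set $\emptyset$ minimizes $F_0$ with value $0$, and $S$ minimizes $F_H$ with value $p$.*
2. *Let $A\subseteq A'$ minimize $F_\theta$ and $F_{\theta'}$ respectively, where $\theta<\theta'$. For $\theta\le\eta\le\theta'$, some minimizer of $F_\eta$ lies between $A$ and $A'$.*
3. *In the same situation, let $a_t=\mu(\theta')-\mu(\theta)$, let $a_s=-p_s$ on $A'\setminus A$, and let $a$ be zero elsewhere. Then $a\in B(\zeta(A,\theta),\zeta(A',\theta'))$.*

*Proof.* For part 1, take any $A$ and put $\pi=\pi[\zeta(A,\theta)]$. A person from $S\setminus A$ who is out before $\theta$ starts in $U_\pi$ and ends outside it. Waiting never leaves $U_\pi$, so there are at most $\Phi(\pi)$ such persons. This proves the bound. The rest follows from $F_0(\emptyset)=0$, $F_H(S)=p$ and the choice of $H$.

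For part 2, let $C$ minimize $F_\eta$. Submodularity of $\Psi$ gives
$$F_\theta(A\cap C)+F_\eta(A\cup C)\le F_\theta(A)+F_\eta(C).$$
So both sets on the left are minimizers. The same argument for $\eta$ and $\theta'$ shows that $(A\cup C)\cap A'$ minimizes $F_\eta$.

For part 3, take $X\subseteq K$ and put $C=A\cup(X\cap A')$. The slack of the constraint for $X$ is $F_\theta(C)-\mu(\theta)$ if $t\notin X$, and $F_{\theta'}(C)-\mu(\theta')$ if $t\in X$. It is nonnegative, and it is zero for $X=K$. ∎

**Algorithm 1: Earliest Evacuation Route Planner**

1. Put $A_0=\emptyset$ and $A_H=S$, and process the interval $[0,H]$. To process $[\theta,\theta']$:
   - Stop if $\theta'=\theta+1$ or $A_\theta=A_{\theta'}$.
   - Otherwise put $\eta=\lfloor(\theta+\theta')/2\rfloor$, find a minimizer $A_\eta$ of $F_\eta$ with $A_\theta\subseteq A_\eta\subseteq A_{\theta'}$, and process $[\theta,\eta]$ and $[\eta,\theta']$.

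   The vectors $\zeta(A_\theta,\theta)$ found in this way form the *initial chain*.
2. While the width exceeds $1$, apply Lemma 6.
3. Subdivide each straight step into the maximal parts on which $\Psi$ is linear.
4. Fill the mixed slabs by Lemma 4, the straight unit slabs by Lemma 3, and the other straight slabs by Lemma 2.
5. Output the timetable.

The vectors $a$ of Lemma 7 sum to $b$ over the steps of the initial chain, so this chain is admissible. Each source increases in exactly one of its steps, so its load is at most $2k$. Thus Lemma 6 applies in line 2.

In line 4, a straight step of length at least $2$ has an integer point in its interior. Take an integral optimal static flow $x$ at that point. Along the step, its objective value is an affine function that is at most $\Psi$ and meets $\Psi$ at an interior point. As $\Psi$ is linear there, $x$ is optimal at both ends. Thus Lemma 2 applies.

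### 4.5 Running Time Analysis

The recursion in line 1 has $O(\log H)$ levels. On each level, the ground sets $A_{\theta'}\setminus A_\theta$ are disjoint. By Fact 3, line 1 takes $\tilde O(k^2m)$ time and creates $O(k\log H)$ steps.

Line 2 applies Lemma 6 at most $\lceil\log_2H\rceil$ times. It takes $\tilde O(k^2m)$ time and leaves $N_0=O(k\log H)$ steps.

Next we count the steps created in line 3. By the monotonicity of $\Psi$, every $a\in B(z,z')$ satisfies
$$a_s\le\Psi(z^{\{s\}})-\Psi(z)\le0,\qquad a_t\ge\Psi(z')-\Psi(z^S)\ge0.$$
So nothing cancels in the sum $b=\sum_ja^j$. If $\Psi$ changes by $\pm P_j$ along straight step $j$, it follows that $\sum_jP_j\le\|b\|_1=2p$.

Along a straight step, the increments of $\Psi$ form a monotone sequence of integers that does not change sign. If they take $r$ distinct values, then $r(r-1)/2\le P_j$, so $r\le1+\sqrt{2P_j}$. By the Cauchy–Schwarz inequality, the final chain has
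$$N\le N_0+2\sqrt{N_0\,p}=\tilde O(\sqrt{kp})$$
steps. Here we used $k\le p$. Each subdivision point is found by binary search. So lines 3 and 4 take $\tilde O(m\sqrt{kp})$ time.

The flow on a copy of $e=vw$ depends only on the slabs of its two ends. It therefore changes at most $2N+2$ times. We list the changes by merging the sorted sequences $(\pi^j_v)_j$ and $(\pi^j_w-d(e))_j$. So line 5 takes $O(mN)$ time.

### 4.6 Analysis of Algorithm 1

**Theorem 1.** *In the model of Section 3, Algorithm 1 computes an earliest plan in $\tilde O(m(k^2+\sqrt{kp}))$ time. Nobody waits after starting, and the rate on each edge changes $\tilde O(\sqrt{kp})$ times. In particular, for every $j$, the $j$-th person gets out no later than under CCRP or SSEP.*

*Proof.* By Lemma 4 and Section 4.5, only optimality remains to be shown. By Lemma 7, it suffices to prove that $\mu(\theta)$ persons are out before each $\theta\in\{0,\dots,H\}$.

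Suppose the final chain contains $\zeta(A,\theta)$ for a minimizer $A$ of $F_\theta$. By (2), the number of persons out before $\theta$, minus $p(A)$, equals $\Psi(\zeta(A,\theta))$. So this number is $\mu(\theta)$.

This covers all times visited in line 1. Any other time lies inside a straight step of the initial chain. There, one set $A$ is a minimizer throughout, by Lemma 7. So the subdivision points of line 3 are covered as well.

Between two consecutive such points at distance at least $2$, the function $\mu$ is linear. By Lemma 2, the arrival rate on $e^*$ is constant there. The arrival curve and $\mu$ agree at both ends, so they agree in between. ∎

When $k^2>p$, a restricted time expansion is faster.

**Theorem 2.** *In the same model, an earliest plan in which nobody waits after starting can be computed in $\tilde O(mp)$ time.*

*Proof.* Let $\delta(v)$ be the distance from $v$ to $t$. Call $\theta+\delta(v)$ the *level* of $(v,\theta)$. Levels never decrease along arcs.

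Sort the persons by the distances $r_1\le\dots\le r_p$ of their sources. Give them the slots $l_1=r_1$ and $l_j=\max(r_j,l_{j-1}+1)$. Split the slots into maximal intervals $I$ of consecutive integers, and let $P_I$ be the persons with slots in $I$. Everybody in $P_I$ has distance at least $\min I$. They can all be out by time $\max I$, each following a shortest path at the level of their slot.

By Theorem 1, the instance containing only $P_I$ has an earliest plan without waiting en route. This plan uses only levels in $I$. These levels contain at most $m|I|$ arcs with nonnegative times. In that subgraph, identify the copies of each source and compute an integral flow that evacuates $P_I$ with minimum total exit time.

The total exit time is the sum, over $\theta\ge1$, of the number of persons not out before $\theta$. An earliest plan minimizes every term. So the computed flow is also earliest for $P_I$.

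Different intervals use disjoint arcs, so the union of these flows is a plan. It is earliest, because every plan restricts to a plan for each $P_I$. The total size of the flow problems is $O(mp)$. ∎

**Theorem 3.** *Let $k\ge1$, $r\ge2$, $p=kr(r+1)/2$ and $m\ge2kr$. There is a building with $k$ sources, $p$ persons and $m$ edges in which the timetable of every earliest plan has at least $\frac12m\sqrt{kp}$ entries.*

*Proof.* Source $j\in\{0,\dots,k-1\}$ holds $r(r+1)/2$ persons. It has $r$ edges of capacity $1$ to a common hall, with travel times $jr+1,\dots,jr+r$. A corridor of $\ell=m-kr$ edges with unit travel times leads from the hall to the exit. All other capacities are $p$.

The largest number $\alpha(\theta)$ of persons who can reach the hall by time $\theta$ is attained, for all $\theta$, by the arrival rates $1,2,\dots,r$ repeated $k$ times. So an earliest plan has $\alpha(\theta)$ persons out by time $\theta+\ell$. This forces exactly $\alpha(\theta)$ persons to enter the $i$-th corridor edge by time $\theta+i-1$.

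Hence each of the $\ell\ge m/2$ corridor edges changes its rate at least $kr\ge\sqrt{kp}$ times. ∎

For these parameters and $p\ge k^3$, Algorithm 1 is therefore optimal up to polylogarithmic factors among algorithms that print the timetable.

## 5 Very Large Numbers of Evacuees

We now give two variants whose running time depends only polylogarithmically on $p$. Both begin with lines 1 and 2 of Algorithm 1 and fill the mixed slabs by Lemma 4. This takes $\tilde O(k^2m)$ time.

### 5.1 Exact Routes on Demand

**Theorem 4.** *In the model of Section 3, after $\tilde O(k^2m)$ preprocessing, the starting time and route of any given person can be reported in $\tilde O(mn)$ expected time. All answers belong to one earliest plan.*

*Proof.* Imagine every straight step subdivided into unit steps, each filled by Lemma 3. This chain contains a vector $\zeta(A,\theta)$, with $A$ minimizing $F_\theta$, for every $\theta$. As in Theorem 1, the plan is earliest whichever fillings are used. We fill a slab only when it is first needed, and store the result.

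The chain has at most $|K|H$ steps. By Lemma 1, the slab containing a node $(v,\theta)$ is found by binary search in $\tilde O(m)$ time. Filling it determines the flow on all arcs at that node.

The departures from a source $s$ are known in the mixed steps. In the straight steps for $s$, they are differences of values of $\Psi$. So another binary search finds the starting time of the $j$-th occupant of $s$, and their rank among those who start then. We follow this unit of flow through the matchings of Lemma 4, in $\tilde O(m)$ time per node.

Along the route, the slab index never increases. A second visit to a node would occur at a later time, and hence in a unit slab of larger index. So the route has at most $n$ nodes. ∎

### 5.2 An Approximation with Optimal Evacuation Time

A straight slab can also be filled without subdividing it.

**Lemma 8.** *For any straight step $(z,z')$, an integral filling can be built in $\tilde O(m)$ time, in a form that reports the flow on an arc in $\tilde O(1)$ time. There are optimal static flows $x$ for $z$ and $x'$ for $z'$ such that every copy of $e$ touching the slab carries a value between $x_e$ and $x'_e$.*

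*Proof.* Put $\pi=\pi[z]$ and $\pi'=\pi[z']$, and take integral optimal flows $x,x'$. View $x'-x$ as a flow that uses $e$ forwards with length $d(e)$ if $x'_e>x_e$, and backwards with length $-d(e)$ if $x'_e<x_e$. By (1), each of its arcs $uv$, of length $\ell$, satisfies
$$\pi_v\le\pi_u+\ell,\qquad\pi'_v\ge\pi'_u+\ell.\tag{4}$$
On a cycle, all these inequalities are tight. So cancelling cycles changes $x'$ only where $\sigma_e(\pi')=0$, and $x'$ stays optimal. One minimum cost flow with unit costs thus makes $x'-x$ acyclic.

**The filling.** Decompose $x'-x$ into unit paths between terminals. A path starting at terminal $i$ gets the *stamp* $z_i$ there. Along each arc, its stamp changes by the length of the arc. By (4), its stamp at $v$ lies in $[\pi_v,\pi'_v]$.

For the copy of $e=vw$ at time $\theta$, count the paths through $e$ whose stamp at $v$ is at most $\theta$. Assign to this copy $x_e$ plus the count if $x'_e>x_e$, and $x_e$ minus the count otherwise. The arcs at a non-terminal node $(v,\theta)$ then carry $x$ together with the paths whose stamp at $v$ is at most $\theta$. So flow is conserved.

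A copy of $e$ with an end outside $U_\pi$ gets $x_e$, and a copy with an end in $U_{\pi'}$ gets $x'_e$. By (1), the assignment agrees with the fixed values on arcs with exactly one end in the slab. Its restriction to the internal arcs is therefore a filling.

**Storing the stamps.** Process the nodes in topological order of $x'-x$. At each node, unite the incoming multisets of stamps, split the result by rank among the outgoing arcs, and shift each part by the length of its arc.

A multiset is a set of items, each with a stamp and a multiplicity. A split cuts at most one item in two. The second part becomes a new item and is inserted by a union. So there are $O(m)$ items and operations in all. Appending a serial number to each stamp gives distinct integer keys below some $\Lambda=O(mH)$.

Store each set in a balanced search tree with relative keys and subtree multiplicities. Keep old versions by path copying. A shift, split, concatenation or rank query takes $O(\log m)$ time. A union whose result consists of $r$ alternating runs takes $O(r\log m)$ time.

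Following [5], take as potential the sum of $\log_2$ of the gaps between consecutive keys, over all current sets. It is nonnegative, and splits and shifts do not increase it. In a union, let $g_1,\dots,g_{r-1}$ be the new gaps between runs. They replace $r-2$ old gaps of sizes at least $g_j+g_{j+1}\ge2\sqrt{g_jg_{j+1}}$. So the potential drops by at least $r-2-\log_2\Lambda$. Hence the total number of runs is $O(m\log\Lambda)$. ∎

**Theorem 5.** *Let $0<\varepsilon<1$. In the model of Section 3, we can compute in $\tilde O(m(k^2+\sqrt{k/\varepsilon}))$ time a plan with optimal evacuation time that has, at every time step, at least $1-\varepsilon$ times the largest possible number of persons out. It is stored so that the rate on any edge at any time is reported in $\tilde O(1)$ time.*

*Proof.* Put $\rho(\eta)=\mu(\eta+1)-\mu(\eta)$. Within a straight step of the initial chain, $\rho$ is nondecreasing. Call a subinterval $[\theta,\theta']$ of such a step *good* if
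$$(\rho(\theta'-1)-\rho(\theta))(\theta'-\theta-1)\le\varepsilon\mu(\theta).$$
We cut these steps into good intervals, as described below. From each interval we split off a unit step at both ends. We then fill all straight slabs by Lemma 8.

**Quality.** As in Theorem 1, the plan attains $\mu$ at the times of the initial chain and at all new points. An optimal static flow $x$ at a time $\eta$ strictly inside a good interval satisfies
$$x_{e^*}\ge\rho(\eta-1)\ge\rho(\theta),$$
by Lemma 1. By Lemma 8, the arrival rate in the inner step is thus at least $\rho(\theta)$. The increments of $\mu$ there are at most $\rho(\theta'-1)$. So the plan falls behind $\mu$ by at most $\varepsilon\mu(\theta)$.

The first time at which $\mu=p$ cannot lie strictly inside a straight step of the initial chain, since $\rho$ would drop to zero there. So the plan attains $\mu$ at that time, and its evacuation time is optimal.

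**Number of intervals.** Group the unit intervals $[\eta,\eta+1]$ of each straight step of the initial chain into maximal blocks on which $\lfloor\log_2\mu(\eta)\rfloor$ and $\lfloor\log_2\rho(\eta)\rfloor$ are constant. Treat the value zero as a class of its own. There are $\tilde O(k)$ blocks. A block with $\rho=0$ is good. A block with $\mu=0$ and $\rho>0$ has length $1$, and is good too.

Any other block has $M\le\mu(\eta)<2M$ and $L\le\rho(\eta)<2L$ for powers of two $M,L$. Let $\ell$ be its length, and put
$$q=1+\Big\lfloor\sqrt{L(\ell-1)/(\varepsilon M)}\Big\rfloor.$$
Cut the block into at most $2q$ intervals, each of length at most $\lceil\ell/q\rceil$, on which $\rho$ varies by at most $L/q$. These are good, since $(L/q)\cdot(\ell-1)/q\le\varepsilon M$.

Between the first and last $\eta$ of the block, $\mu$ rises by at least $L(\ell-1)$ while staying in $[M,2M)$. Hence $\sum L(\ell-1)/M\le1+\log_2p$, summed over all these blocks. By the Cauchy–Schwarz inequality, there are $\tilde O(k+\sqrt{k/\varepsilon})$ intervals. Each is located by binary search and filled in $\tilde O(m)$ time.

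A query finds the slabs of the two ends of the arc by binary search in the stored cuts. If they are the same slab, it consults the filling of that slab. ∎

## 6 Conclusion and Future Work

We have extended the guarantee of [19] to any number of sources and exits, and strengthened it to optimality at every time step. In the model of Section 3, the running time is $\tilde O(m\min\{p,k^2+\sqrt{kp}\})$. Up to polylogarithmic factors, this never exceeds the bound for CCRP, and it is smaller by a factor $\sqrt{p/k}$ when $p\ge k^3$. The results are theoretical, and we have not implemented the algorithms. Some questions remain open.

- Can the term $mk^2$ be removed, so that the bound of Theorem 3 is matched for all $k$?
- Can Lemma 6 be carried out combinatorially in the same time?
- What is the complexity when occupants who have not yet started also block persons passing through their room?

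## References

1. M. Anapolska, D. van den Boom, C. Büsing, T. Gersing. A faster parametric search for the integral quickest transshipment problem. arXiv:2505.12975, 2025.
2. N. Baumann, M. Skutella. Earliest arrival flows with multiple sources. *Math. Oper. Res.* 34, 2009.
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
4. Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015.
5. M. Farach, M. Thorup. String matching in Lempel–Ziv compressed strings. *Algorithmica* 20, 1998.
6. S. Fenner, R. Gurjar, T. Thierauf. Bipartite perfect matching is in quasi-NC. *STOC*, 2016.
7. L. Fleischer, M. Skutella. Quickest flows over time. *SIAM J. Comput.* 36, 2007.
8. L. R. Ford, D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.
9. S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.
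10. D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7, 1957.
11. M. Groß, J.-P. W. Kappmeier, D. R. Schmidt, M. Schmidt. Approximating earliest arrival flows in arbitrary networks. *ESA*, 2012.
12. B. Hoppe. *Efficient Dynamic Network Flow Algorithms*. PhD thesis, Cornell University, 1995.
13. B. Hoppe, É. Tardos. Polynomial time algorithms for some evacuation problems. *SODA*, 1994.
14. B. Hoppe, É. Tardos. The quickest transshipment problem. *Math. Oper. Res.* 25, 2000.
15. H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*, 2020. arXiv:2004.04250.
16. Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
17. Q. Lu, B. George, S. Shekhar. Capacity constrained routing algorithms for evacuation planning: A summary of results. *SSTD*, 2005.
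18. E. Minieka. Maximal, lexicographic, and dynamic network flows. *Oper. Res.* 21, 1973.
19. G. Mishra, S. Mazumdar, A. Pal. Improved algorithms for the evacuation route planning problem. arXiv:1605.00065, 2016.
20. M. Saho, M. Shigeno. Cancel-and-tighten algorithm for quickest flow problems. *Networks* 69, 2017.
21. M. Schlöter, M. Skutella. Fast and memory-efficient algorithms for evacuation problems. *SODA*, 2017.
22. D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.
23. A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
24. W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Oper. Res.* 19, 1971.
25. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.* 5, 1973.
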